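# Graded Boundaries: Which BPE Segmentations Can Share a Count Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Two BPE tokenizers can agree on the token count of every input and still place boundaries differently. In the TokenProbe construction, each ambiguous boundary moves by one letter. We determine how much further the ambiguity can go. On a string of distinct letters, a family of segmentations arises from count-equivalent BPE tokenizers if and only if it is *graded*: a boundary shared by two members follows the same number of tokens in both. For such strings, this determines exactly what prefix counts certify, and it gives the exact maximum number, $\Theta(3^{n/3})$ at length $n$, of segmentations under one count function. Large disagreements do not need long tokens. Exchanging the first two of $m$ merges, with tokens of at most seven letters, can preserve every count while shifting token indices by $\Omega(m)$. Finally, count-equivalent tokenizers can sustain unequal token densities $d_0,d_1$ on long spans exactly when $d_0+d_1\le1$, and with bounded token length exactly when $d_0+d_1\le1/2$. The constructions use alphabets that grow with the input. Graded families and index shifts can also be realized over a binary alphabet, with each letter replaced by a codeword of logarithmic length.

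## 1 Introduction

Many uses of a tokenizer depend on where its tokens lie. An application may need to truncate a prompt after a given number of tokens, divide its cost between two passages, or align tokens with text. A hidden tokenizer often exposes only a count, and counts suffice to extract vocabularies and build local counters (Debenedetti et al., 2024; Gupta, 2026; Land, 2026).

The TokenProbe paper (Anonymous, 2026) proves that counts need not determine boundaries. The two orders of the merges `ab` and `bc` give equal counts on every string but split `abc` differently. Taking $r$ independent copies gives $2^r$ segmentations of a string of $3r$ distinct letters. In all these examples, however, the end of every token is known to within one letter. Do counts always locate tokens approximately? More generally, which segmentations can share a count function?

One constraint is immediate. If the $i$-th token ends at offset $j$, then the prefix of length $j$ has count $i$. Count-equivalent tokenizers must therefore give the same index to any boundary they share. We show that on strings of distinct letters this is the only constraint. A second constraint appears when token length is bounded.

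Our contributions are as follows (Table 1). First, we prove this characterization (Section 4) and derive certificates and minimax errors that are exact for distinct letters (Section 5). Second, we extend the two TokenProbe tokenizers by a common list of short merges, so that counts remain equal while tokens move across most of the input (Section 6). Third, we find the exact range of token densities that count-equivalent tokenizers can sustain over growing alphabets, with and without a bound on token length (Section 7).

**Table 1:** Disagreement between count-equivalent tokenizers. Alphabets may grow with the input.

| Quantity | TokenProbe construction | This paper | Limit |
|---|---|---|---|
| Segmentations of $3r$ distinct letters | $2^r$ | $2\cdot3^{r-1}$ | exact |
| Shift in token index, $m$ merges | $1$ | $\Omega(m)$ | $2m$ for ordered lists |
| Unequal densities | none | $d_0+d_1\le1$ | exact |
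| Unequal densities, bounded tokens | none | $d_0+d_1\le1/2$ | exact |

## 2 Related Work

**Count interfaces.** Debenedetti et al. (2024) extract vocabulary entries through a context-window side channel. Gupta (2026) and Land (2026) emulate count endpoints, and Chen (2026) studies counts as fingerprints of hosted models. The closest work is Anonymous (2026). From it we take the question, the two-merge example, the notion of an identified output set, and the argument that turns equal counts into an error bound. It exhibits one ambiguous family, whereas we characterize all such families on strings of distinct letters.

**Structure of BPE.** Berglund & van der Merwe (2023) formalize BPE (Sennrich et al., 2016) and prove the restriction and gluing properties used below. Related locality properties underlie automata for token sequences (Berglund et al., 2024), the bigram test for canonical sequences (Vieira et al., 2025), and incremental encoding (Jiang & Gong, 2026). Berglund & van der Merwe (2023) and Nidhögg (2026) study how a local change propagates through one tokenizer's output. Our sweeps generalize their chains of merges, and our $2m$ bound adapts the lookahead argument of the former. The additional requirement here is that such propagation leave the count of every input unchanged.

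## 3 Observation Model and Recovery Targets

A BPE tokenizer $h$ over a finite alphabet $\Sigma$ is a list of merges in priority order. Encoding starts from single letters and applies the best available merge at its leftmost occurrence until none applies. There is no normalization or pretokenization. Write $C_h(y)$ for the number of tokens emitted on $y$. Tokenizers are *count-equivalent* if their counts agree on all of $\Sigma^*$.

A list is *ordered* if every merge producing a token precedes every merge using it. A merge then enables only later merges, so encoding consists of one left-to-right pass per merge (see Nidhögg, 2026, Lemma 1). An ordered list is *well-formed* if each merge fires on some input.

For a string $x$ of length $n\ge1$, let $x[s,t]$ be the substring between offsets $s$ and $t$. Offsets in substrings are always measured in $x$. We identify a segmentation with its set of *cuts* $P=\{0=p_0<\dots<p_k=n\}$ and call $i$ the *index* of $p_i$. Let $P_h(x)$ be the segmentation produced by $h$, and let

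$$N_h(j)=|P_h(x)\cap[1,j]|$$

be the number of tokens completed by offset $j$.

**Lemma 1** (Berglund & van der Merwe, 2023, Lemma 2 and Corollaries 1 and 2). *Every BPE tokenizer has the following properties.*

- *(Restriction.) If $s<t$ are cuts of $x$, then the cuts of $x[s,t]$ are $P_h(x)\cap[s,t]$.*
- *(Gluing.) If two distinct offsets are cuts of both $x[0,t]$ and $x[s,n]$, then they are cuts of $x$.*
- *(Usefulness.) A merge that fires on some input fires on the string it produces.*

The cited gluing result joins two encodings along a shared token. It gives the form above because, by restriction, the encodings agree between their two common cuts. Restriction also shows that the reachable vocabulary consists of the strings of count one. Count-equivalent tokenizers therefore share that vocabulary.

**Definition 2** (Profiles, chains, and graded families). *A* profile *is a labeling $f$ of the offsets $0,\dots,n$ by integers with*

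$$f(0)=0,\qquad 1\le f(j)\le1+\max_{i<j}f(i)\quad(j\ge1).$$

*A* chain *is an increasing sequence of offsets whose labels increase by exactly one at each step. Let $\mathcal F_f$ be the set of chains from $0$ to $n$. A family of segmentations is* graded *if each offset has the same index in all members containing it.*

Profiles are the classical restricted growth strings. There is a chain from $0$ to every $j\ge1$, through the first occurrences of the labels $1,\dots,f(j)-1$. Members of a graded family have equally many tokens, since they all contain $n$.

## 4 Identifiability: Every Graded Family Is Realizable

**Theorem 3** (Characterization by prefix counts).

*(i) For every string $x$ and BPE tokenizer $h$, the prefix counts $f(j)=C_h(x[0,j])$ form a profile, and $P_h(x)\in\mathcal F_f$.*

*(ii) Let $x$ consist of $n$ distinct letters and let $f$ be any profile. There are pairwise count-equivalent, well-formed tokenizers $h_P$, one for each $P\in\mathcal F_f$, such that $h_P$ has prefix counts $f$ and segments $x$ as $P$. Each has at most $\binom n2$ merges.*

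The difficulty in (ii) is that the tokenizers must agree on every substring, including those that begin or end inside a token. We first give a way to control all substrings at once.

**Schedules and sweeps.** A *schedule* is a finite sequence of steps, each a triple of offsets $a<b<c$. Its run on $[s,t]$ starts from the set $\{s,\dots,t\}$ and processes the steps in order. A step *fires* if $a,b,c$ are consecutive in the current set, in which case it deletes $b$. A step is *active* if it fires on some interval.

**Lemma 4** (Schedules are tokenizers). *Let $x$ have distinct letters. List the merge $(x[a,b],x[b,c])$ for each active step of a schedule, in order. This list is well-formed, its merges produce distinct strings, and its cuts on each $x[s,t]$ are the result of the schedule on $[s,t]$. Two such lists are count-equivalent if their counts agree on all substrings of $x$.*

*Proof.* Suppose a step $(a,b,c)$ fires on some interval. Until then, $a$ and $c$ are present, so the deletions between them are those of the run on $[a,c]$. The step is therefore the one that deletes the last interior offset in that run. Hence at most one active step has outer pair $(a,c)$.

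If $b-a\ge2$, then $a$ and $b$ became adjacent through an earlier step with outer pair $(a,b)$. That step is the only producer of $x[a,b]$. The same holds for $x[b,c]$, so the list is ordered. Each nonempty substring occurs only once in $x$, so the pass of a merge has exactly the effect of its step. Inactive steps have no effect. The encoder thus follows the schedule, and every listed merge fires on some input.

Finally, split an arbitrary input between any two adjacent letters that do not form a substring of $x$. No merge crosses a split, and each piece is a substring of $x$ or a single other letter. By restriction, the count is the sum of the counts of the pieces. □

A *sweep* visits the offsets $b$ in increasing or decreasing order. It keeps or deletes each surviving interior offset according to a rule that depends on $b$ and its current neighbors $a<b<c$. A sweep is a schedule: for each $b$ in turn, list the triples on which the rule deletes.

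*Proof of Theorem 3.* For (i), restriction gives $f(p_i)=i$, so $P_h(x)$ is a chain. Applied to $x[0,j]$, the same observation gives an offset before $j$ with label $f(j)-1$. Thus $f$ is a profile.

For (ii), fix $P=\{p_0<\dots<p_k\}\in\mathcal F_f$ and put $p_i=\infty$ for $i>k$. Call an offset $j$ *late* if $j>p_{f(j)}$. Let $h_P$ be given by three sweeps.

1. **Left to right.** If $a$ is late, keep $b$ exactly when $f(b)=f(a)+1$. Otherwise, keep $b$ exactly when $b$ is not late.
2. **Right to left.** Keep $b$ exactly when $f(b)=f(c)-1$.
3. **Left to right.** Keep $b$ exactly when $f(b)=f(a)+1$.

We claim that for all $s<t$,

$$C_{h_P}(x[s,t])=\begin{cases}f(t)-f(s)&\text{if there is a chain from }s\text{ to }t,\\ 1&\text{otherwise.}\end{cases}\tag{1}$$

Write $\alpha=f(s)$ and $\beta=f(t)$.

*The output is a chain or a single token.* Read leftward from $t$, the interior offsets kept by sweep 2 have labels $\beta-1,\beta-2,\dots$ with no gaps. If $\alpha+1$ is among these labels, sweep 3 keeps that offset and all later ones, leaving a chain from $s$ to $t$. Otherwise it deletes them all. This proves the second case of (1). It also proves the first case when $\beta=\alpha+1$.

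*Sweep 1 preserves a chain.* Suppose there is a chain from $s$ to $t$ and $\beta\ge\alpha+2$. Let $u_\alpha=s$. For $\alpha<i<\beta$, let $u_i$ be the first offset after $u_{i-1}$ with label $i$. By induction, $u_i$ is no later than the corresponding member of the given chain, so $u_i<t$.

We show inductively that every $u_i$ survives. If $u_{i-1}$ is late, the sweep deletes everything up to the next offset labeled $i$. That offset is $u_i$, and it is kept. If $u_{i-1}$ is not late, the sweep keeps exactly the later interior offsets that are not late. For $i\le k$ we have $u_{i-1}\le p_{i-1}<p_i$ and $f(p_i)=i$, so $u_i\le p_i$. For $i>k$ this inequality is trivial. Hence $u_i$ is not late and is kept.

*Sweeps 2 and 3 return a chain.* For $i=\beta-1,\dots,\alpha+1$, sweep 2 selects the last survivor labeled $i$ that precedes its previous selection, starting from $t$. By downward induction, this survivor exists and is at least $u_i$. The label $\alpha+1$ is therefore reached, and the output is a chain with $\beta-\alpha$ tokens. This proves (1).

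The right side of (1) does not depend on $P$. Lemma 4 now gives count equivalence, well-formedness, and the bound on merges. Every offset is reachable from $0$ by a chain, so the prefix counts are $f$.

It remains to run $h_P$ on $x$. Since $0$ is not late, sweep 1 keeps exactly the interior offsets that are not late. For $0<i<k$, the last survivor labeled $i$ is thus $p_i$. Sweep 2 selects $p_{k-1},\dots,p_1$ and nothing else, and sweep 3 keeps them. □

**Corollary 5** (Realizable families). *Let $x$ have distinct letters. A nonempty family of segmentations of $x$ is the set of outputs of some pairwise count-equivalent BPE tokenizers if and only if it is graded. The condition is necessary for every string.*

*Proof.* Count-equivalent tokenizers have the same prefix counts, so Theorem 3(i) gives necessity. Conversely, label each offset used by a graded family with its index, and label every unused offset $1$. This is a profile, and every member of the family is a chain. Apply Theorem 3(ii). □

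Table 2 shows a small instance. At offset 2, its three tokenizers have completed two, one, and zero tokens.

**Table 2:** The construction for `abcde` with prefix counts $1,2,1,2,3$. Each list gives count one to `bc`, `cd`, `abc`, `bcd`, `cde`, and count two to `ab`, `de`, `abcd`, `bcde`.

| Segmentation | Merges in priority order |
|---|---|
| (a, b, cde) | (c,d), (cd,e), (b,c), (b,cd), (a,bc) |
| (a, bcd, e) | (c,d), (b,c), (b,cd), (a,bc), (cd,e) |
| (abc, d, e) | (b,c), (a,bc), (bc,d), (c,d), (cd,e) |

Over bytes, distinct letters require $n\le256$, as in the independent copies of Anonymous (2026). The tokens of another tokenizer can take their place.

**Proposition 6** (Transfer to a fixed alphabet; proof in Section A.1). *Let a well-formed tokenizer $g$ segment a string $y$ into distinct tokens $w_1,\dots,w_n$. Take any count-equivalent family obtained from Lemma 4 for $x=x_1\cdots x_n$. Replace each $x_i$ by $w_i$ in its merges, and append each resulting list to $g$. The new tokenizers are well-formed and count-equivalent, and they group the $w_i$ in $y$ as the originals group the $x_i$. Over a binary alphabet, one can choose $g$ with $O(n)$ merges and the $w_i$ of a common length $O(\log n)$.*

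These families can also be written as priority orders of one merge set, and every well-formed list results from ordinary BPE training on some corpus (Section A.2).

## 5 Certificates and Minimax Error

TokenProbe certifies a boundary by enumerating a declared finite class of tokenizers. Theorem 3 gives certificates for the class of all BPE tokenizers without enumeration.

**Corollary 7** (What prefix counts identify). *Query the $n$ prefixes of $x$ and let $f$ be the answers. Every consistent BPE tokenizer segments $x$ by a member of $\mathcal F_f$. If $x$ has distinct letters, every member occurs, and there is a consistent target for which no further count queries exclude any member.*

*Proof.* Apply Theorem 3. For the last statement, take any $h_P$ as the target. □

**Partial boundary information.** Put $k=f(n)$ and $r_k=n$. For $i=k-1,\dots,1$, let $r_i$ be the last offset before $r_{i+1}$ with label $i$. An interior offset $j$ lies on some member of $\mathcal F_f$ exactly when $f(j)<k$ and $j\le r_{f(j)}$. It lies on every member exactly when it is the only such offset with its label. These tests take linear time. The resulting certificates are sound for every string, and for distinct letters they extract all boundary information in the prefix transcript.

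Let $\mu_n$ be the largest product of positive integers with sum $n-1$. An optimal product uses factors $3$ and at most two factors $2$ once $n\ge3$. Thus $\mu_n=\Theta(3^{n/3})$ and $\mu_{3r}=2\cdot3^{r-1}$.

**Corollary 8** (Maximum ambiguity). *Count-equivalent BPE tokenizers produce at most $\mu_n$ segmentations of a string of length $n$. On every string of distinct letters, this bound is attained, and the minimax error of randomized segmentation recovery from count queries is exactly $1-1/\mu_n$.*

*Proof.* A member of $\mathcal F_f$ chooses one interior offset for each label $1,\dots,f(n)-1$. Hence $|\mathcal F_f|\le\mu_n$. For equality, divide the interior offsets into consecutive blocks whose sizes attain $\mu_n$. Label the $i$-th block $i$, give $n$ the next label, and apply Theorem 3(ii).

Querying all prefixes and returning a uniform member of $\mathcal F_f$ succeeds with probability at least $1/\mu_n$. Against the $\mu_n$ count-equivalent targets, any procedure has the same output distribution. Its success probabilities therefore sum to at most one. □

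## 6 From Boundary Ambiguity to Token Displacement

Theorem 3 may use tokens as long as the input. The next construction uses short tokens, at the cost of doubling the length of the string. Its case $n=1$ is the example of Anonymous (2026).

**Theorem 9** (One exchange with short tokens). *Let $P_0,P_1$ be segmentations of $[0,n]$ with equally many pieces, no common interior cut, and pieces of length at most $\ell$. Let $x$ consist of $2n+1$ distinct letters. There are count-equivalent, well-formed tokenizers $h_0,h_1$ with*

$$P_{h_\theta}(x)=\{0,2n+1\}\cup\{2p+2-\theta:\ p\in P_\theta,\ p<n\}.\tag{2}$$

*Their lists differ only in the order of the first two merges, $(x_1,x_2)$ and $(x_2,x_3)$. They have at most $2\ell(2n+1)$ merges, and their tokens have length at most $2\ell+1$.*

The exchanged merges choose a parity, which propagates to the right. If it reaches the last letter, it selects which segmentation is built on the way back. An input missing the first letter never sees the exchange. On an input missing the last letter, the selection does not depend on the parity.

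*Proof.* Put $n'=2n+1$. For an offset $j\ge1$, define its *cell* $v(j)=\lceil j/2\rceil-1$. Cell $v<n$ is $\{2v+1,2v+2\}$, and cell $n$ is $\{n'\}$. The schedules have two phases.

*Phase 1* consists of the steps $(b-1,b,b+1)$ for $b=1,\dots,n'-1$, with the first two exchanged for $h_1$. On $[s,t]$ it leaves exactly the interior offsets of one parity. This is the parity of $\theta$ when $s=0$ and $t\ge3$, and the parity of $s$ otherwise.

*Phase 2* is a right-to-left sweep over the offsets $b\ge3$. Given the right neighbor $c$, set

$$\kappa=\begin{cases}b\bmod2&\text{if }c=n',\\ 1&\text{if }c<n'\text{ and }v(c)\in P_1,\\ 0&\text{otherwise.}\end{cases}$$

Keep $b$ exactly when $v(b)<v(c)$ and $v(b)\in P_\kappa$.

The value $\kappa$ is constant during a run. Until an offset is kept, it depends only on $t$ and the surviving parity. A kept offset lies in an interior cell belonging to $P_\kappa$, and hence not to $P_{1-\kappa}$, so it passes on the same value. The sweep therefore keeps exactly the survivors $b\ge3$ with $v(b)\in P_\kappa$ and $v(b)<v(t)$.

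*Counts.* If $s\ge1$ or $t\le2$, at most one of the exchanged steps lies within $[s,t]$, so the two runs coincide. If $s=0$ and $t\ge3$, each cell before $v(t)$ has exactly one survivor of phase 1. The survivor in cell $0$ is never deleted, so the count is

$$1+|P_\kappa\cap[0,v(t)-1]|.$$

For $t<n'$, the value $\kappa$ depends only on $t$, and the counts agree. For $t=n'$ we have $\kappa=\theta$. This gives (2), and the counts agree because $|P_0|=|P_1|$. Lemma 4 gives count equivalence and well-formedness.

*Lists.* The exchanged steps are active in both schedules. A later step with $a=0$ never fires, since one of the offsets $1,2$ remains. A step with $a\ge1$ is active exactly when it fires on $[a,c]$, where the two runs coincide. The lists thus differ only by the exchange.

*Lengths.* An emitted token starting at $0$ has length at most two. For an emitted token $x[a,c]$ with $a\ge1$, each cell strictly between $v(a)$ and $v(c)$ lost its survivor in phase 2. No such cell belongs to $P_\kappa$. Hence $v(c)-v(a)\le\ell$ and $c-a\le2\ell+1$. The merges produce distinct reachable substrings of lengths $2,\dots,2\ell+1$, of which there are at most $2\ell n'$. □

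**Corollary 10** (Index shift and truncation; proof in Section A.3). *Allow the alphabet to grow with the input.*

*(i) For every $q\ge1$, there is a count-equivalent, well-formed pair with at most $72q+18$ merges and tokens of length at most seven such that $N_{h_0}(j)-N_{h_1}(j)=q$ at some offset of some input. Conversely, count-equivalent ordered lists with at most $m$ merges each always satisfy $|N_{h_0}(j)-N_{h_1}(j)|\le2m$.*

*(ii) Fix $\ell\ge3$. There are count-equivalent pairs with tokens of length at most $2\ell+1$, inputs $x$ of growing length, and budgets $B$ with the following property. The first $B$ tokens cover a fraction $1/\ell+o(1)$ of $x$ under one tokenizer and $1-1/\ell+o(1)$ under the other.*

*Both constructions also exist over a binary alphabet, with $O(q)$ merges in (i) and with token lengths multiplied by $O(\log|x|)$.*

In (ii), a procedure using only counts has the same output distribution for both targets. By the triangle inequality, its estimate of where the $B$-th token ends has expected error at least $(1/2-1/\ell-o(1))|x|$ for one of them. Always answering with the midpoint has error at most $|x|/2$.

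## 7 A Sharp Threshold for Token Density

The factor two in Theorem 9 cannot be reduced. To state this precisely, call $(d_0,d_1)\in(0,1]^2$ *attainable* if there is a sequence of count-equivalent pairs $h_0,h_1$, inputs $x$, and intervals $I$ of offsets with $|I|\to\infty$ and

$$\max_{\theta\in\{0,1\}}\ \max_{i,j\in I}\ \bigl|N_{h_\theta}(j)-N_{h_\theta}(i)-d_\theta(j-i)\bigr|=o(|I|).\tag{3}$$

Thus $h_\theta$ emits $d_\theta$ tokens per letter throughout $I$. The alphabet may vary along the sequence. The pair is attainable *with bounded tokens* if one bound on token length holds for the whole sequence.

**Theorem 11** (Density threshold). *Let $d_0\ne d_1$. The pair $(d_0,d_1)$ is attainable if and only if $d_0+d_1\le1$. It is attainable with bounded tokens if and only if $d_0+d_1\le1/2$.*

The upper bounds allow repeated letters and lists that are not ordered. With bounded tokens, each tokenizer must imitate the other's density twice, once on a prefix and once on a suffix. We show that the four resulting sets of cuts are almost disjoint.

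*Proof.* **Constructions.** Fix $\rho_0,\rho_1>0$ with $\rho_0+\rho_1\le1$. Select the integers $j\in[1,Z]$ at which $\lfloor(\rho_0+\rho_1)j\rfloor$ increases. Put the $i$-th selected integer in $X_0$ if $\lfloor i\rho_0/(\rho_0+\rho_1)\rfloor$ increases at $i$, and in $X_1$ otherwise. Then $|X_\theta\cap[1,j]|=\rho_\theta j+O(1)$ for $j\le Z$. The segmentations

$$P_\theta=\{0,2Z+1\}\cup X_\theta\cup(Z+X_{1-\theta})$$

have equally many pieces, no common interior cut, and piece lengths bounded independently of $Z$. Apply Corollary 5 with $\rho_\theta=d_\theta$, or Theorem 9 with $\rho_\theta=2d_\theta$, and let $Z\to\infty$.

**The unrestricted bound.** Take a sequence satisfying (3). Write $N_\theta=N_{h_\theta}$, $Z=|I|$, and $\delta=|d_0-d_1|$. Let $e=o(Z)$ be a positive integer bounding the left side of (3). On $I$, the difference $N_0-N_1$ is within $2e$ of an affine function of slope $\pm\delta$. For large $Z$, the first or last third $I'$ of $I$ therefore satisfies

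$$|N_0(j)-N_1(j)|\ge\delta Z/7\qquad(j\in I').\tag{4}$$

By Theorem 3(i), $N_0=N_1$ at every common cut. So $I'$ contains no common cut, and $d_0+d_1\le1$ follows from (3).

**The bound for short tokens.** Suppose all tokens have length at most $L$. Let $C$ be the common count function and $n=|x|$. Define

$$f(j)=C(x[0,j]),\qquad \bar f(j)=C(x)-C(x[j,n]).$$

By restriction, the *deviations* $|f-N_\theta|$ and $|\bar f-N_\theta|$ vanish at the cuts of $h_\theta$ on $x$. Fix an integer $M\ge2$ and take $Z$ sufficiently large.

*Step 1: choose a scale.* Consider the $9ML$ scales $E=2^rLe$ with $0\le r<9ML$. All are $o(Z)$. Call an offset *$E$-marked* if one of its four deviations lies in $(E,2E]$. Each offset is marked for at most four scales. For some $E$, then, at most $4|I'|/(9ML)$ offsets of $I'$ are marked.

Put $D=ME$. The interval $I'$ contains at least $|I'|/(2D)$ disjoint blocks of $D$ consecutive offsets. One block $J$ has at most $8E/(9L)<E/L$ marked offsets.

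*Step 2: construct four sets of cuts.* Let $s_\theta$ and $t_\theta$ be the first and last elements of $P_{h_\theta}(x)\cap J$. Define

- $A_\theta$ as the set of cuts in $J$ that $h_{1-\theta}$ makes on $x[0,t_\theta]$;
- $B_\theta$ as the set of cuts in $J$ that $h_{1-\theta}$ makes on $x[s_\theta,n]$.

Between consecutive elements of $A_\theta$, restriction shows that $f$ increases by one, while $N_\theta$ increases by between $0$ and $L$. So $|f-N_\theta|$ changes by at most $L$ per step, and it vanishes at $t_\theta\in A_\theta$. If it exceeded $2E$ on $A_\theta$, it would take a value in each interval $(E+iL,E+(i+1)L]$ with $0\le i<E/L$. This would give $E/L$ marked offsets in $J$. The same argument applies to $\bar f$ on $B_\theta$, starting from $s_\theta$. Hence

$$|f-N_\theta|\le2E\ \text{ on }A_\theta,\qquad|\bar f-N_\theta|\le2E\ \text{ on }B_\theta.\tag{5}$$

For $a<a'$ in $A_\theta$, restriction gives $C(x[a,a'])=f(a')-f(a)$. For $a<a'$ in $B_\theta$, it gives $C(x[a,a'])=\bar f(a')-\bar f(a)$. In either case, (3) and (5) yield

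$$\bigl|C(x[a,a'])-d_\theta(a'-a)\bigr|\le4E+e\le5E.\tag{6}$$

Each of the four sets meets both the first $L$ and the last $L$ offsets of $J$. Applying (6) to its extreme elements gives

$$|A_\theta|,\ |B_\theta|\ \ge\ d_\theta(D-2L)-5E\ \ge\ d_\theta D-7E.\tag{7}$$

*Step 3: bound the intersections.* Suppose $a<a'$ both belong to a set with subscript $0$ and to a set with subscript $1$. Then (6) gives $\delta(a'-a)\le10E$. Such a pair of sets shares at most $10E/\delta+1\le11E/\delta$ offsets.

Suppose instead that $a<a'$ both belong to $A_\theta\cap B_\theta$. By gluing, $a$ is a cut of $h_{1-\theta}$ on $x$, so $f(a)=N_{1-\theta}(a)$. Then (5) gives $|N_0(a)-N_1(a)|\le2E=o(Z)$, contradicting (4). Hence $|A_\theta\cap B_\theta|\le1$.

*Step 4: count offsets.* All four sets lie in $J$, and each of their six pairwise intersections has at most $11E/\delta$ elements. With (7), inclusion–exclusion gives

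$$D\ge2(d_0+d_1)D-28E-66E/\delta.$$

Thus $2(d_0+d_1)\le1+(28+66/\delta)/M$. Since $M$ was arbitrary, $d_0+d_1\le1/2$. □

## 8 Discussion and Conclusion

On strings of distinct letters, equal count functions force segmentations to agree on the indices of shared boundaries and impose no other restriction. Counts need not locate tokens even approximately, and exchanging two merges is enough to cause this. Bounding token length lowers the density threshold from $1$ to $1/2$.

These are worst-case statements, and the count function of a particular deployed tokenizer may reveal much more. With repeated letters, grading remains necessary but is not sufficient: no BPE tokenizer segments `aaa` as (a, aa). We leave open the characterization for such strings and the exact extremal values over a fixed alphabet.

## A Additional Proofs

### A.1 Proof of Proposition 6

By restriction, $g$ segments $w_{a+1}\cdots w_c$ into exactly those tokens. For $c-a\ge2$, these strings are therefore pairwise distinct and have count at least two under $g$. Every operand and product of a merge of $g$ has count one, by well-formedness and usefulness. The appended merges thus produce new strings, and each combined list is ordered.

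On any input, the combined tokenizer first runs $g$ to completion. It then acts on the resulting token sequence as the original tokenizer acts on letters, with $w_i$ read as $x_i$ and every other token inert. This proves the claims about counts and cuts. Each appended merge fires on its own product, so the list is well-formed.

For a binary alphabet, let $d=\lceil\log_2n\rceil$. Choose distinct codewords $w_i$, each consisting of `110` followed by $d$ blocks from {`00`, `10`}. Let $g$ build every codeword prefix of length at least two by appending its last letter, in order of length. There are $O(2^d)=O(n)$ such prefixes. In $w_1\cdots w_n$, the pair `11` occurs only at the starts of codewords. The first merge fires exactly there, and later merges extend these tokens to the $w_i$. □

### A.2 Common Merge Sets and Training Corpora

Given finitely many count-equivalent, well-formed lists, append to each the merges it lacks from the others. An appended merge $(u,v)$ could first fire only after the original list has finished. Restriction would then give $C(uv)=2$, whereas usefulness in another list gives $C(uv)=1$. The appended merges never fire. The same tokenizers are therefore priority orders of one merge set.

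For training, let a well-formed list produce tokens $t_1,\dots,t_m$ of length at most $L$. Use a corpus with $L^{m-i}$ separate copies of $t_i$. After the first $i-1$ merges, the documents $t_j$ with $j<i$ are single tokens, and each copy of $t_i$ consists of the two operands of merge $i$. All later documents together contain at most

$$(L-1)\sum_{j>i}L^{m-j}=L^{m-i}-1$$

adjacent pairs. Merge $i$ is thus the unique most frequent pair, and greedy training returns the given list.

### A.3 Proof of Corollary 10

**Index shift.** Put $n=6q+1$. Assign the interior offsets to $P_0$ and $P_1$ according to the word $(100)^q(110)^q$. Each set receives $3q$ offsets, and all pieces have length at most three. Theorem 9 with $\ell=3$ gives the stated bounds on merges and token length. At offset $6q+2$, equation (2) gives $N_{h_0}=2q+1$ and $N_{h_1}=q+1$.

**Upper bound.** Let $h$ be ordered with at most $m$ merges, and compare its runs on $x$ and $x[0,j]$. We claim that after $i$ passes there is a common cut $z\le j$ such that the runs agree on $[0,z]$ and each has at most $i$ cuts in $(z,j]$. Initially, take $z=j$.

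A pass works from left to right, so it treats the cuts before $z$ identically in both runs. If $z$ survives in both, keep it. Otherwise, let $z'$ be the cut preceding $z$ before the pass. A run that deletes $z$ merges the token $x[z',z]$ with its right neighbor, so it retains $z'$. Both runs therefore retain $z'$. Replacing $z$ by $z'$ adds at most one cut to the interval, which proves the claim.

It follows that $|N_h(j)-C_h(x[0,j])|\le m$. Count-equivalent tokenizers share the second term, so their indices differ by at most $2m$.

**Truncation.** Put $n=q\ell^2+1$ and divide the interior offsets into $q\ell$ consecutive blocks of size $\ell$. Give the first offset of each block to $P_0$ and the second to $P_1$. Give the remaining offsets of the first $q$ blocks to $P_0$, and those of the last $q$ blocks to $P_1$. The hypotheses of Theorem 9 hold.

The cut of index $q(\ell-1)+1$ is $q\ell+1$ in $P_0$ and $q\ell(\ell-1)+2$ in $P_1$. Take $B=q(\ell-1)+2$. By (2), the first $B$ tokens end at offsets $2q\ell+4$ and $2q\ell(\ell-1)+5$ in an input of length $2q\ell^2+3$. Letting $q\to\infty$ proves (ii).

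Proposition 6 gives the binary versions. Its codewords have equal length, so it preserves both token indices and fractions of the input. □
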